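\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\bd}{\operatorname{bd}}
\newenvironment{pf}{\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{On the Equivalence of Basic and Strong Basic Constraint Qualifications for a Nonconvex Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Yao showed that, for a lower semicontinuous inequality, the strong basic constraint qualification (strong BCQ) amounts to BCQ together with a condition on an end set. We determine the solution sets for which the end-set condition can be dropped. In every Banach space, Clarke BCQ implies Clarke strong BCQ for all functions defining a given set if and only if the Clarke normal cone is generalized polyhedral. The corresponding Fr\'echet criterion is valid in a Banach space if and only if the space contains no copy of $\ell_1$. We also weaken BCQ to a density condition in the Clarke theorem of Wei and Yao and remove the boundedness hypothesis from their Fr\'echet theorem. As applications, we characterize the convex sets for which BCQ guarantees a local error bound, and show that in spaces with separable dual the two Fr\'echet qualifications agree outside countably many Lipschitz surfaces of codimension three.
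\end{abstract}

\section{Introduction}

Constraint qualifications connect the geometry of a feasible set with the functions that describe it. For a continuous convex function $\phi$ on a Banach space $X$ and $S:=\{x:\phi(x)\le0\}$, the basic constraint qualification (BCQ) at a boundary point $\bar x$ of $S$ reads
\begin{equation}\label{bcq}
N(S,\bar x)=[0,+\infty)\partial\phi(\bar x).
\end{equation}
It expresses the existence of Lagrange multipliers, and Lewis and Pang \cite{LP} showed that it is necessary for an error bound.

To characterize error bounds, Zheng and Ng \cite{ZN} introduced the strong BCQ, which asks for a uniform bound $\tau>0$ on the multipliers:
\begin{equation}\label{sbcq}
N(S,\bar x)\cap B_{X^*}\subset[0,\tau]\partial\phi(\bar x).
\end{equation}
This is strictly stronger than \eqref{bcq}; see \cite{BBT} for a related gap concerning intersections of convex cones. Hu \cite{H} proved that \eqref{sbcq} holds exactly when \eqref{bcq} holds and the end set of $\partial\phi(\bar x)$ has distance at least $1/\tau$ from the origin. End sets were later applied to generalized equations \cite{HHW} and to error bound moduli \cite{LMY}. The distance is known to be positive when the subdifferential is a polytope (cf.\ \cite{LMY}).

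Wei and Yao \cite{WY} extended Hu's theorem to lower semicontinuous inequalities. Their main result \cite[Theorem 3.5]{WY} treats the Clarke subdifferential, and \cite[Theorem 4.1]{WY} treats bounded Fr\'echet subdifferentials. We weaken BCQ in the first of these results (Theorem \ref{dense}) and remove boundedness from the second (Theorem \ref{unbdd}). Our principal aim is to find all solution sets for which the end-set condition is superfluous, whatever function describes the set. In the Clarke case they are the sets whose normal cone is generalized polyhedral (Theorem \ref{clarke}). In the Fr\'echet case the same answer is correct precisely in the spaces that do not contain $\ell_1$ (Theorem \ref{frechet}).

The closest earlier work on this question belongs to convex geometry. Strong BCQ says that a certain gauge is continuous at the origin relative to the normal cone (cf.\ \cite{MRY}). Automatic continuity of convex functions on polytopes goes back to Gale, Klee and Rockafellar \cite{GKR}. For a closed convex set spanning a Banach space, Ernst \cite{E} proved that all real-valued lower semicontinuous convex functions on the set are continuous at a boundary point if and only if the set is polyhedral near that point. Lemmas \ref{poly} and \ref{slices} are conic forms of this known principle, and we derive the latter from a theorem of Banakh and Hetman \cite{BH}. The additional issue here is that the gauge must come from the subdifferential of a function with a prescribed solution set. Proposition \ref{ell1} shows that this requirement can change the answer.

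Section 2 collects notation and lemmas on cones. Section 3 treats the Clarke qualifications and convex error bounds. Section 4 treats the Fr\'echet qualifications and the size of the set where they differ. Section 5 concludes the paper.

\section{Preliminaries}

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Closed unit balls are written $B_X$ and $B_{X^*}$, and $\langle x^*,h\rangle$ denotes the pairing of $x^*\in X^*$ with $h\in X^{**}$. Topological terms refer to the norm unless stated otherwise. We write $\bd(A)$ for the boundary of $A$, $\sigma_A$ for its support function and $\cone(A):=[0,+\infty)A$. As in \cite{WY}, $[0,\tau]\emptyset=[0,+\infty)\emptyset=\{0\}$ and $d(0,\emptyset)=+\infty$.

Let $S\subset X$ be closed and $\bar x\in S$. The Clarke tangent cone $T_c(S,\bar x)$ is the closed convex cone of all $h$ such that $d(x+th,S)/t\to0$ as $S\ni x\to\bar x$ and $t\downarrow0$. The Clarke and Fr\'echet normal cones are
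\begin{align*}
N_c(S,\bar x)&:=\{x^*:\langle x^*,h\rangle\le0\ \ \forall h\in T_c(S,\bar x)\},\\
\hat N(S,\bar x)&:=\Big\{x^*:\limsup_{S\setminus\{\bar x\}\ni x\to\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le0\Big\},
\end{align*}
with $\hat N(S,\bar x)=X^*$ at an isolated point. For convex $S$, both equal the usual normal cone $N(S,\bar x)$.

Let $\phi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar x$. With $W:=N_c({\rm epi}(\phi),(\bar x,\phi(\bar x)))$, its Clarke, Clarke singular and Fr\'echet subdifferentials are
\begin{gather*}
\partial_c\phi(\bar x):=\{x^*:(x^*,-1)\in W\},\qquad \partial_c^\infty\phi(\bar x):=\{x^*:(x^*,0)\in W\},\\
\hat\partial\phi(\bar x):=\Big\{x^*:\liminf_{x\to\bar x}\frac{\phi(x)-\phi(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge0\Big\}.
\end{gather*}
The sets $\hat N(S,\bar x)$ and $\hat\partial\phi(\bar x)$ are closed and convex. If $\phi$ is Lipschitz near $\bar x$, then $\partial_c^\infty\phi(\bar x)=\{0\}$ and $\partial_c\phi(\bar x)$ is the weak$^*$-compact convex set with support function
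$$
\phi^\circ(\bar x,h):=\limsup_{x\to\bar x,\,t\downarrow0}\frac{\phi(x+th)-\phi(x)}t.
$$
See \cite{C,M} for these facts. For $\bar x\in\bd(S)$, we say that $\phi$ {\it defines $S$ at $\bar x$} if $\phi$ is lower semicontinuous, $S=\{x:\phi(x)\le0\}$ and $\phi(\bar x)=0$.

The end set \cite{H} of a convex set $C$ is
$$
E[C]:=\{z\in\overline{[0,1]C}:tz\notin\overline{[0,1]C}\ \ \forall t>1\}.
$$
The first lemma isolates the argument used in \cite{H,WY}.

\begin{lem}\label{end}
Let $K\subset X^*$ be closed and convex with $0\in K$, and let $\tau>0$. Then $d(0,E[K])\ge1/\tau$ if and only if $\cone(K)\cap B_{X^*}\subset\tau K$.
\end{lem}

\begin{pf}
For a unit vector $x^*\in\cone(K)$, put $t(x^*):=\sup\{t:tx^*\in K\}\in(0,+\infty]$. The set $E[K]$ consists of the points $t(x^*)x^*$ with $t(x^*)<+\infty$. Hence both conditions say that $t(x^*)\ge1/\tau$ for all such unit vectors.
\end{pf}

Following \cite{BS}, a cone $P$ in a Banach space $Z$ is {\it generalized polyhedral} if $P=\{z\in L:f_i(z)\le0,\ i=1,\dots,k\}$ for a closed subspace $L$ and finitely many $f_i\in Z^*$. Equivalently,
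\begin{equation}\label{gen}
P=M+\mathbb R_+v_1+\dots+\mathbb R_+v_m
\end{equation}
for a closed subspace $M$ and finitely many $v_i\in Z$. To pass between the two forms, apply the Minkowski--Weyl theorem in the finite-dimensional space $L/M$, taking $M=L\cap\bigcap_i\ker f_i$ or $L=M+{\rm span}\{v_i\}$, respectively. For such a cone, $P\cap(-P)$ has finite codimension in $P-P$. Moreover, the polar of a cone of the form \eqref{gen} is generalized polyhedral. In particular, $T_c(S,\bar x)$ is generalized polyhedral if and only if $N_c(S,\bar x)$ is.

\begin{lem}\label{poly}
Let $N\subset X^*$ be a generalized polyhedral cone, and let $K\subset X^*$ be closed and convex with $0\in K$ and $N\subset\cone(K)$. Then $N\cap B_{X^*}\subset\tau K$ for some $\tau>0$.
\end{lem}

\begin{pf}
Write $N$ in the form \eqref{gen}. The gauge $\gamma(x^*):=\inf\{t>0:x^*\in tK\}$ is sublinear and finite on $N$. The set $K\cap(-K)\cap M$ is closed, convex, symmetric and absorbing in $M$. By Baire's theorem, there is $\kappa>0$ with $\gamma\le\kappa\|\cdot\|$ on $M$.

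Let $x^*\in N\cap B_{X^*}$. Carath\'eodory's theorem in $X^*/M$ gives $x^*=u^*+\sum_{i\in I}\lambda_iv_i$, where $u^*\in M$, $\lambda_i\ge0$ and the $v_i$, $i\in I$, are linearly independent modulo $M$. There are finitely many such sets $I$, so $\sum_{i\in I}\lambda_i\le c$ with $c$ independent of $x^*$. Therefore
$$
\gamma(x^*)\le\kappa\Big(1+c\sum_{i=1}^m\|v_i\|\Big)+c\sum_{i=1}^m\gamma(v_i).
$$
Any $\tau$ exceeding the right-hand side has the required property.
\end{pf}

The next lemma is the case of cones in the theorem of Banakh and Hetman \cite[Theorem 1.1]{BH}. It is stated there for closed convex subsets of complete linear metric spaces that are not polyhedral in their closed linear hull.

\begin{lem}\label{hidden}
Let $T$ be a closed convex cone in a Banach space $Z$ that is not generalized polyhedral. Then there are $h_1,h_2,\ldots\in Z\setminus T$ such that the segment $[h_m,h_n]$ meets $T$ whenever $m\ne n$.
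\end{lem}

We use it in the following dual form.

\begin{lem}\label{slices}
Let $Z$ be a closed subspace of $X^{**}$, let $A\subset Z$, and suppose that
$N:=\{x^*\in X^*:\langle x^*,h\rangle\le0\ \forall h\in A\}$
is not generalized polyhedral. Then there are $h_n\in Z$ and unit vectors $z_n^*\in\bd(N)$ with $\langle z_n^*,h_n\rangle=n$ such that
\begin{equation}\label{C}
C:=\{x^*\in N\cap B_{X^*}:\langle x^*,h_n\rangle\le1\ \ \forall n\ge1\}
\end{equation}
satisfies $\cone(C)=N$. Moreover, $N\cap B_{X^*}\not\subset\tau C$ for every $\tau>0$.
\end{lem}

\begin{pf}
Let $T:=\{h\in Z:\langle x^*,h\rangle\le0\ \forall x^*\in N\}$. Since $A\subset T$, the cone $N$ is the polar of $T$ in $X^*$. Thus $T$ is not generalized polyhedral, and we may take $h_n$ from Lemma \ref{hidden}. Each $x^*\in N$ is positive at no more than one $h_n$, since otherwise it would be positive on a segment meeting $T$.

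As $h_n\notin T$, the open half-space $H_n:=\{x^*:\langle x^*,h_n\rangle>0\}$ meets $N$. It is not contained in $N$, for then $N$ would be $\overline{H_n}$ or $X^*$, both of which are generalized polyhedral. Being connected, $H_n$ meets $\bd(N)$. Choose a unit vector $z_n^*\in H_n\cap\bd(N)$ and multiply $h_n$ by a positive number so that $\langle z_n^*,h_n\rangle=n$.

For $x^*\in N$, at most one of the numbers $\langle x^*,h_n\rangle$ is positive, so a small positive multiple of $x^*$ lies in $C$. Finally, $z_n^*\notin\tau C$ when $n>\tau$.
\end{pf}

\section{Equivalence of the qualifications given by Clarke normal cone and subdifferential}

In this section $S\subset X$ is closed and $\bar x\in\bd(S)$. Let $\phi$ define $S$ at $\bar x$. Following \cite{WY}, the {\it extended Clarke BCQ} and the {\it extended Clarke $\tau$-strong BCQ} at $\bar x$ are, respectively,
\begin{align}
N_c(S,\bar x)&\subset[0,+\infty)\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x),\label{cb}\\
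N_c(S,\bar x)\cap B_{X^*}&\subset[0,\tau]\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x).\label{cs}
\end{align}

\subsection{Lipschitz functions with a prescribed solution set}

We first show that the solution set and the subdifferential can be prescribed at the same time. The proof uses the familiar device of bumps with disjoint supports.

\begin{pro}\label{bump}
Let $C\subset B_{X^*}$ be weak$^*$-compact and convex with $0\in C$. Then some Lipschitz function $\phi\ge0$ has zero set $S$ and satisfies $\partial_c\phi(\bar x)=C$.
\end{pro}

\begin{pf}
Assume $\bar x=0$. Choose $a_n\notin S$ with $\|a_{n+1}\|<\|a_n\|/3$, and put $r_n:=d(a_n,S)/2\le\|a_n\|/2$. The balls $U_n:=a_n+r_nB_X$ are pairwise disjoint and miss $S$. Define
$$
q_n:=\sigma_C+\frac1n\|\cdot\|,\qquad b_n(x):=\max\Big\{0,\frac{r_n}n-q_n(a_n-x)\Big\},\qquad b:=\sup_nb_n.
$$
Since $\sigma_C\ge0$, the function $b_n$ vanishes outside $U_n$. Sublinearity of $q_n$ gives
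$$
b_n(x+h)-b_n(x)\le q_n(h)\le2\|h\|.
$$
Hence $b$ is Lipschitz and vanishes on $S$.

For each $m$, we have $b=\sup_{n\ge m}b_n$ near $0$, so $b^\circ(0,h)\le q_m(h)$. Letting $m\to\infty$ gives $b^\circ(0,h)\le\sigma_C(h)$. On the other hand, $b=b_n$ on $U_n$, so for small $t_n\in(0,1/n)$,
$$
b(a_n)-b(a_n-t_nh)=t_nq_n(h)\ge t_n\sigma_C(h).
$$
Thus $b^\circ(0,\cdot)=\sigma_C$.

Set $\phi:=b+(\min\{1,d(\cdot,S)\})^2$. This function is Lipschitz and has zero set $S$. The added term is $2r$-Lipschitz on $rB_X$ for every $r>0$. Hence $\phi^\circ(0,\cdot)=\sigma_C$, that is, $\partial_c\phi(0)=C$.
\end{pf}

For convex $S$ we can also obtain convexity, together with BCQ at all points.

\begin{pro}\label{convex}
Let $S$ be convex, and let $C\subset B_{X^*}$ be weak$^*$-compact and convex with $0\in C$ and $\cone(C)=N(S,\bar x)$. Then there is a convex Lipschitz function $\phi_C\ge0$ with zero set $S$ such that

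{\rm(i)} $\partial\phi_C(\bar x)=C$;

{\rm(ii)} $N(S,x)=[0,+\infty)\partial\phi_C(x)$ for all $x\in S$;

{\rm(iii)} $\phi_C(x)\le\|x-\bar x\|\,d(x,S)$ for all $x\in\bar x+T_c(S,\bar x)$.
\end{pro}

\begin{pf}
Assume $\bar x=0$, so that $\sigma_S\ge0$. Define
$$
g(x):=\sup\{\langle x^*,x\rangle-\sigma_S(x^*):x^*\in B_{X^*},\ \|x^*\|^2\le\sigma_S(x^*)<+\infty\}
$$
and $\phi_C:=\max\{\sigma_C,g\}$. Each term of the supremum is at most $\|x^*\|d(x,S)$. It is also at most $\|x^*\|(\|x\|-\|x^*\|)$, so it can be positive only if $\|x^*\|<\|x\|$. Since $x^*=0$ is admissible,
$$
0\le g(x)\le\|x\|\,d(x,S)\le\|x\|^2.
$$
The function $\phi_C$ is convex and $1$-Lipschitz, and $\sigma_C\le\phi_C\le\sigma_C+\|\cdot\|^2$ gives (i). As $\sigma_C=0$ on $T_c(S,0)\supset S$, we obtain (iii) and $\phi_C=0$ on $S$.

Whenever $\sigma_S(x^*)<+\infty$, there is $s>0$ with
\begin{equation}\label{minor}
\phi_C\ge s\big(\langle x^*,\cdot\rangle-\sigma_S(x^*)\big).
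\end{equation}
Indeed, if $\sigma_S(x^*)=0$, then $x^*\in N(S,0)$ and $sx^*\in C$ for small $s$. If $\sigma_S(x^*)>0$, then $sx^*$ is admissible in the definition of $g$ for small $s$. By separation, \eqref{minor} shows that $\phi_C>0$ outside $S$. If $x\in S$ and $x^*\in N(S,x)$, then $\sigma_S(x^*)=\langle x^*,x\rangle$, and \eqref{minor} says that $sx^*\in\partial\phi_C(x)$. The other inclusion in (ii) holds because $\phi_C$ vanishes on $S$.
\end{pf}

\subsection{Characterizations for lower semicontinuous functions}

For a function $\phi$ defining $S$ at $\bar x$, put
$$
K_\phi:=\big([0,1]\partial_c\phi(\bar x)+\partial_c^\infty\phi(\bar x)\big)\cap N_c(S,\bar x).
$$
With $W$ as in Section 2, the sum in parentheses equals
$$
\{x^*:(x^*,-t)\in W\text{ for some }t\in[0,1]\},
$$
also when $\partial_c\phi(\bar x)=\emptyset$. Since $W$ is a weak$^*$-closed convex cone and $[0,1]$ is compact, $K_\phi$ is weak$^*$-closed, convex and contains $0$. As $N_c(S,\bar x)$ and $\partial_c^\infty\phi(\bar x)$ are cones,
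\begin{equation}\label{rewrite}
\begin{aligned}
\eqref{cb}&\iff\cone(K_\phi)=N_c(S,\bar x),\\
\eqref{cs}&\iff N_c(S,\bar x)\cap B_{X^*}\subset\tau K_\phi.
\end{aligned}
\end{equation}
By \cite[Theorem 3.5]{WY}, \eqref{cs} is equivalent to \eqref{cb} together with $d(0,E[K_\phi])\ge1/\tau$. We examine these two conditions in turn. The first can always be relaxed.

\begin{them}\label{dense}
Let $\phi$ define $S$ at $\bar x$ and let $\tau>0$. Then \eqref{cs} holds if and only if $\cone(K_\phi)$ is weak$^*$-dense in $N_c(S,\bar x)$ and $d(0,E[K_\phi])\ge1/\tau$.
\end{them}

\begin{pf}
Necessity follows from \eqref{rewrite} and Lemma \ref{end}. For sufficiency, Lemma \ref{end} gives
$$
\cone(K_\phi)\cap B_{X^*}=(\tau K_\phi)\cap B_{X^*},
$$
and this set is weak$^*$-closed. By the Krein--\v Smulian theorem, the convex cone $\cone(K_\phi)$ is weak$^*$-closed. It therefore equals $N_c(S,\bar x)$, and \eqref{rewrite} yields \eqref{cs}.
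\end{pf}

\noindent{\bf Remark 3.1} In $\mathbb R^n$, the closedness step is due to Meng, Roshchina and Yang \cite[Theorem 4.1]{MRY}. The density condition is strictly weaker than \eqref{cb}. For $\phi(x)=\|x\|_2+x_1$ on $\mathbb R^2$ and $\bar x=0$, the normal cone is a closed half-plane, and $K_\phi$ is a disc tangent to its boundary at the origin.\hfill$\Box$\medskip

The main result of this section determines when the second condition can be omitted.

\begin{them}\label{clarke}
The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $N_c(S,\bar x)$, or equivalently $T_c(S,\bar x)$, is generalized polyhedral.
\item[\rm(ii)] Every function that defines $S$ at $\bar x$ and satisfies \eqref{cb} satisfies \eqref{cs} for some $\tau>0$.
\item[\rm(iii)] Statement {\rm(ii)} holds for Lipschitz functions.
\end{itemize}
If $S$ is convex, they are also equivalent to:
\begin{itemize}
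\item[\rm(iv)] Statement {\rm(ii)} holds for convex Lipschitz functions that satisfy BCQ at every point of $\bd(S)$.
\end{itemize}
\end{them}

\begin{pf}
Lemma \ref{poly} and \eqref{rewrite} give (i)$\Rightarrow$(ii), while (iii) and (iv) are special cases of (ii).

Suppose that (i) fails. Apply Lemma \ref{slices} with $Z=X$ and $A=T_c(S,\bar x)$. Since $h_n\in X$, the convex set $C$ in \eqref{C} is weak$^*$-compact. Proposition \ref{bump} provides a Lipschitz function $\phi$ defining $S$ at $\bar x$ with $K_\phi=C$. By Lemma \ref{slices} and \eqref{rewrite}, it satisfies \eqref{cb} and violates \eqref{cs} for every $\tau$. Hence (iii) fails. If $S$ is convex, the function $\phi_C$ of Proposition \ref{convex} shows in the same way that (iv) fails.
\end{pf}

Recall that $\phi$ has a {\it local error bound} at $\bar x$ if $d(x,S)\le\tau\max\{0,\phi(x)\}$ for some $\tau>0$ and all $x$ near $\bar x$. We can now describe the convex sets for which the necessary condition of Lewis and Pang is always sufficient.

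\begin{them}\label{eb}
Let $S$ be convex. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $T_c(S,\bar x)$ is generalized polyhedral, and $S$ coincides with $\bar x+T_c(S,\bar x)$ near $\bar x$.
\item[\rm(ii)] Every convex function that defines $S$ at $\bar x$ and satisfies \eqref{cb} has a local error bound at $\bar x$.
\item[\rm(iii)] Every convex Lipschitz function that defines $S$ at $\bar x$ and satisfies BCQ at all points of $\bd(S)$ has a local error bound at $\bar x$.
\end{itemize}
\end{them}

\begin{pf}
Assume $\bar x=0$, and write $T:=T_c(S,0)$ and $N:=N(S,0)$.

(i)$\Rightarrow$(ii): By Theorem \ref{clarke}, \eqref{cs} holds for some $\tau$. Singular subgradients of the convex function $\phi$ at $0$ are nonpositive on its domain. Hence \eqref{cs} gives $\langle x^*,x\rangle\le\tau\max\{0,\phi(x)\}$ for all $x\in X$ and $x^*\in N\cap B_{X^*}$. The supremum of the left-hand side over these $x^*$ is $d(x,T)$, which equals $d(x,S)$ near $0$.

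(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i): For each $C$ as in Proposition \ref{convex}, there is $\tau$ with $d(\cdot,S)\le\tau\phi_C$ near $0$. Every $x^*\in N\cap B_{X^*}$ satisfies $\langle x^*,\cdot\rangle\le d(\cdot,S)$, so $N\cap B_{X^*}\subset\tau\partial\phi_C(0)=\tau C$. Lemma \ref{slices} with $Z=X$ now shows that $N$, and hence $T$, is generalized polyhedral. Taking $C=N\cap B_{X^*}$ in Proposition \ref{convex}(iii), we also get $d(x,S)\le\tau\|x\|d(x,S)$ for $x\in T$ near $0$. Thus all points of $T$ sufficiently close to $0$ lie in $S$. Since $S\subset T$, (i) follows.
\end{pf}

\section{Equivalence of the qualifications given by Fr\'echet normal cone and subdifferential}

Let $S$ be closed, let $\bar x\in\bd(S)$, and let $\phi$ define $S$ at $\bar x$. Following \cite{WY}, the {\it Fr\'echet BCQ} and the {\it Fr\'echet $\tau$-strong BCQ} at $\bar x$ are, respectively,
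\begin{align}
\hat N(S,\bar x)&=[0,+\infty)\hat\partial\phi(\bar x),\label{fb}\\
\hat N(S,\bar x)\cap B_{X^*}&\subset[0,\tau]\hat\partial\phi(\bar x).\label{fs}
\end{align}
{\it Fr\'echet strong BCQ} means \eqref{fs} for some $\tau>0$. The definitions give $\hat\partial\phi(\bar x)\subset\hat N(S,\bar x)$, so \eqref{fs} implies \eqref{fb}.

Boundedness of $\hat\partial\phi(\bar x)$ is used in \cite{WY} to make $[0,1]\hat\partial\phi(\bar x)$ closed. In fact BCQ already ensures this.

\begin{pro}\label{closed}
If \eqref{fb} holds, then $K:=[0,1]\hat\partial\phi(\bar x)$ is closed and convex.
\end{pro}

\begin{pf}
Put $D:=\hat\partial\phi(\bar x)$. The set $K$ is the convex hull of $D\cup\{0\}$. Let $t_kx_k^*\to x^*\ne0$ with $x_k^*\in D$ and $t_k\in[0,1]$, and assume without loss that $t_k\to t$. If $t>0$, then $x^*/t\in D$. If $t=0$, note that $x^*\in\hat N(S,\bar x)$, so $sx^*\in D$ for some $s>0$ by \eqref{fb}. The points $(1-t_k)sx^*+t_kx_k^*$ lie in $D$ and converge to $(s+1)x^*$, which therefore lies in $D$. In both cases $x^*\in K$.
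\end{pf}

\begin{them}\label{unbdd}
Let $\phi$ define $S$ at $\bar x$ and let $\tau>0$. Then \eqref{fs} holds if and only if \eqref{fb} holds and $d(0,E[\hat\partial\phi(\bar x)])\ge1/\tau$.
\end{them}

\begin{pf}
Both sides imply \eqref{fb}, so we may assume it. The set $K$ of Proposition \ref{closed} satisfies $\cone(K)=\hat N(S,\bar x)$ and $E[K]=E[\hat\partial\phi(\bar x)]$. Now apply Lemma \ref{end}.
\end{pf}

We turn to the analogue of Theorem \ref{clarke}. The Fr\'echet normal cone need not be weak$^*$-closed, so the vectors $h_n$ of Lemma \ref{slices} must be sought in $X^{**}$. We use two classical results.
\begin{itemize}
\item Rosenthal \cite{R}: if $X$ contains no isomorphic copy of $\ell_1$, every bounded sequence in $X$ has a weakly Cauchy subsequence.
\item McWilliams \cite{Mc}: the weak$^*$ limits in $X^{**}$ of sequences from $X$ form a norm-closed subspace of $X^{**}$.
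\end{itemize}

\begin{pro}\label{noell1}
Suppose that $X$ contains no isomorphic copy of $\ell_1$ and that $\hat N(S,\bar x)$ is not generalized polyhedral. Then some Lipschitz function $\phi\ge0$ with zero set $S$ satisfies Fr\'echet BCQ but not Fr\'echet strong BCQ at $\bar x$, and satisfies Fr\'echet $1$-strong BCQ at every other point of $\bd(S)$.
\end{pro}

\begin{pf}
Assume $\bar x=0$ and put $N:=\hat N(S,0)$. As $N\ne X^*$, the origin is not isolated in $S$. The function
$$
p(x^*):=\limsup_{S\setminus\{0\}\ni x\to0}\frac{\langle x^*,x\rangle}{\|x\|}
$$
is finite and $1$-Lipschitz, and $N=\{p\le0\}$. In particular, $p=0$ on $\bd(N)$.

{\it Step 1: application of Lemma \ref{slices}.} Let $Z$ be the closed subspace in McWilliams' theorem. Let $A\subset Z$ consist of the weak$^*$ limits of sequences $s_k/\|s_k\|$ with $S\setminus\{0\}\ni s_k\to0$. Each $x^*\in N$ is nonpositive on $A$. If $x^*\notin N$, choose such $s_k$ with $\langle x^*,s_k\rangle/\|s_k\|\to p(x^*)>0$. By Rosenthal's theorem, a subsequence of $s_k/\|s_k\|$ has a weak$^*$ limit $h\in A$, and $\langle x^*,h\rangle>0$. Thus $N$ is the polar of $A$. Let $h_n$, $z_n^*$ and $C$ be given by Lemma \ref{slices}.

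{\it Step 2: construction of $\phi$.} For each $n$, choose $u_{n,k}\in X$ converging weak$^*$ to $h_n$ as $k\to\infty$. This sequence is bounded, so there is $\varepsilon_n>0$ with
$$
\varepsilon_n\|u_{n,k}\|\le\frac1{n+1}\quad\text{for all }k.
$$
Since $p(z_n^*)=0$, there are $s_{n,k}\in S\setminus\{0\}$ such that
$$
r_{n,k}:=\|s_{n,k}\|\le\frac1{n+k},\qquad\lim_{k\to\infty}\frac{\langle z_n^*,s_{n,k}\rangle}{r_{n,k}}=0.
$$
Put $x_{n,k}:=s_{n,k}+\varepsilon_nr_{n,k}u_{n,k}$, so that $r_{n,k}/2\le\|x_{n,k}\|\le3r_{n,k}/2$. Define
\begin{gather*}
\Lambda:=(S\times\{0\})\cup\{(x_{n,k},\varepsilon_nr_{n,k}):n,k\ge1\},\\
\psi(x):=\inf_{(a,\alpha)\in\Lambda}(\alpha+\|x-a\|),\qquad
\rho(x):=\min\{d(x,S),\|x\|^2\},
\end{gather*}
and let $\phi:=\max\{\psi,\rho\}$. The function $\psi$ is $1$-Lipschitz, with $0\le\psi\le d(\cdot,S)$. Since $d(x,S)\le\|x\|$, we may replace $\|x\|^2$ by $\min\{\|x\|,\|x\|^2\}$ in $\rho$, so $\rho$ is $2$-Lipschitz.

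Consequently $\phi$ is Lipschitz, has zero set $S$, and equals $d(\cdot,S)$ near each $x\in S\setminus\{0\}$. At such points $\hat\partial\phi(x)=\hat N(S,x)\cap B_{X^*}$ by \cite[Corollary 1.96]{M}, which gives the last assertion. Also $\psi\le\phi\le\psi+\|\cdot\|^2$, so $\hat\partial\phi(0)=\hat\partial\psi(0)$.

{\it Step 3: BCQ holds at $0$.} As $\cone(C)=N$, it suffices to prove $C\subset\hat\partial\psi(0)$. Fix $x^*\in C$ and $\eta>0$. We have
$$
\frac{\langle x^*,x_{n,k}\rangle-\varepsilon_nr_{n,k}}{r_{n,k}}
=\frac{\langle x^*,s_{n,k}\rangle}{r_{n,k}}+\varepsilon_n\big(\langle x^*,u_{n,k}\rangle-1\big).
$$
Because $x^*\in N$ and $r_{n,k}\le1/(n+k)$, the first term on the right exceeds $\eta/4$ for only finitely many pairs $(n,k)$. The same is true of the second term. Indeed, it is at most $1/(n+1)$, and for each fixed $n$ it converges to $\varepsilon_n(\langle x^*,h_n\rangle-1)\le0$. Hence
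$$
\langle x^*,x_{n,k}\rangle\le\varepsilon_nr_{n,k}+\eta\|x_{n,k}\|
$$
with finitely many exceptions. The exceptional points $x_{n,k}$ are nonzero. Using $x^*\in N$ once more, we find $\delta>0$ such that
\begin{equation}\label{Lam}
\langle x^*,a\rangle\le\alpha+\eta\|a\|\quad\text{for all }(a,\alpha)\in\Lambda\text{ with }\|a\|<\delta.
\end{equation}
Let $\|x\|<\delta/2$ and $(a,\alpha)\in\Lambda$. If $\|x-a\|>\|x\|$, then $\alpha+\|x-a\|\ge\langle x^*,x\rangle$. Otherwise $\|a\|\le2\|x\|<\delta$, and \eqref{Lam} gives
$$
\alpha+\|x-a\|\ge\langle x^*,a\rangle-\eta\|a\|+\langle x^*,x-a\rangle\ge\langle x^*,x\rangle-2\eta\|x\|.
$$
Thus $\psi(x)\ge\langle x^*,x\rangle-2\eta\|x\|$ for $\|x\|<\delta/2$. As $\eta$ was arbitrary, $x^*\in\hat\partial\psi(0)$.

{\it Step 4: strong BCQ fails at $0$.} Suppose that $tz_n^*\in\hat\partial\psi(0)$ with $t>0$. Since $\psi(x_{n,k})\le\varepsilon_nr_{n,k}$,
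$$
0\le\liminf_{k\to\infty}\frac{\psi(x_{n,k})-t\langle z_n^*,x_{n,k}\rangle}{r_{n,k}}\le\varepsilon_n(1-tn).
$$
Hence $t\le1/n$. The unit normal $z_n^*$ therefore lies outside $[0,\tau]\hat\partial\phi(0)$ whenever $n>\tau$.
\end{pf}

The hypothesis on $X$ cannot be weakened. The proof of this fact uses a gliding hump argument.

\begin{pro}\label{ell1}
Suppose that $X$ contains an isomorphic copy of $\ell_1$. Then there is a compact set $S$ with $0\in\bd(S)$ such that $\hat N(S,0)$ is not generalized polyhedral, and yet Fr\'echet BCQ at $0$ implies Fr\'echet strong BCQ at $0$ for every function defining $S$ at $0$.
\end{pro}

\begin{pf}
Choose unit vectors $e_i\in X$ and $c>0$ with $\|\sum\alpha_ie_i\|\ge c\sum|\alpha_i|$ for all $\alpha\in\ell_1$. Let $Y$ be their closed linear span. Coordinates and supports of vectors in $Y$ refer to the basis $(e_i)$. By the Hahn--Banach theorem, each $\xi\in\ell_\infty$ has the form $(\langle x^*,e_i\rangle)_i$ with $\|x^*\|\le\|\xi\|_\infty/c$.

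Let $S:=\{0\}\cup\{e_i/i:i\ge1\}$. Then
\begin{align*}
N&:=\hat N(S,0)=\{x^*:\limsup_i\langle x^*,e_i\rangle\le0\},\\
M&:=N\cap(-N)=\{x^*:\lim_i\langle x^*,e_i\rangle=0\}.
\end{align*}
We have $N-N=X^*$, and $X^*/M\cong\ell_\infty/c_0$ is infinite-dimensional. Hence $N$ is not generalized polyhedral.

Let $\phi$ define $S$ at $0$ and satisfy \eqref{fb}. Put $D:=\hat\partial\phi(0)$ and $K:=[0,1]D$. By Proposition \ref{closed} and Lemma \ref{poly}, applied to the closed subspace $M$, there is $\kappa>0$ with
\begin{equation}\label{kappa}
M\cap B_{X^*}\subset\kappa K.
\end{equation}
Suppose that strong BCQ fails, and choose $z_n^*\in(N\cap B_{X^*})\setminus nK$ for every $n\ge1$. In Steps 1 and 2, $n$ is fixed.

{\it Step 1: a separating sequence.} By \eqref{fb}, $sz_n^*\in D$ for some $s>0$, and necessarily $s<1/n$. As $z_n^*/n\notin D$, there are $\eta>0$, $t_k\downarrow0$ and unit vectors $u_k$ with
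$$
\frac{\phi(t_ku_k)}{t_k}\le\frac1n\langle z_n^*,u_k\rangle-\eta.
$$
The left-hand side is at least $s\langle z_n^*,u_k\rangle-o(1)$. Passing to a subsequence, we obtain finite limits $a:=\lim\phi(t_ku_k)/t_k$ and $\beta:=\lim\langle z_n^*,u_k\rangle$ with $s\beta\le a<\beta/n$. Since $s<1/n$, it follows that $\beta>0$ and $a>0$. Every $x^*\in D$ satisfies $\limsup\langle x^*,u_k\rangle\le a$. Thus the bounded sequence $v_k:=u_k/a$ satisfies
\begin{equation}\label{v}
\limsup_k\langle x^*,v_k\rangle\le1\quad\forall x^*\in K,\qquad\lim_k\langle z_n^*,v_k\rangle>n.
\end{equation}
Boundedness and \eqref{v} persist if we pass to a subsequence, or replace each $v_k$ by an element of $V_k:={\rm co}\{v_j:j\ge k\}$. By \eqref{kappa}, any sequence satisfying \eqref{v} also satisfies
\begin{equation}\label{vM}
\limsup_k\langle x^*,v_k\rangle\le\kappa\|x^*\|\quad\forall x^*\in M.
\end{equation}

{\it Step 2: passage to finitely supported vectors.} The distance between $V_k$ and $Y$ is at most $\kappa$. Otherwise, separation would give a unit functional $x^*$ vanishing on $Y$ with $\inf_{j\ge k}\langle x^*,v_j\rangle>\kappa$. Such a functional lies in $M$, contrary to \eqref{vM}. We may therefore assume that $\|v_k-y_k\|\le2\kappa$ for some $y_k\in Y$.

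The sequence $(y_k)$ is bounded, so we may also assume that it converges coordinatewise to some $y=\sum y(i)e_i\in Y$. For a finite set $F$ of indices, choose $x^*$ with $\|x^*\|\le1/c$ such that $\langle x^*,e_i\rangle$ equals ${\rm sign}\,y(i)$ on $F$ and $0$ elsewhere. Then $x^*\in M$, and \eqref{vM} gives
$$
\sum_{i\in F}|y(i)|=\lim_k\langle x^*,y_k\rangle\le3\kappa/c.
$$
Hence $\|y\|\le3\kappa/c$. Since $y_k-y\to0$ coordinatewise, after passing to a further subsequence we can truncate $y_k-y$ to a vector $b_k^n$ with finite support in $\{i:i>k\}$ and $\|y_k-y-b_k^n\|\le1$. Then
$$
\|v_k-b_k^n\|\le R:=2\kappa+3\kappa/c+1,
$$
and $R$ does not depend on $n$. The sequence $(b_k^n)_k$ is bounded, and \eqref{v} gives
\begin{equation}\label{b}
\limsup_k\langle x^*,b_k^n\rangle\le1+R\|x^*\|\quad\forall x^*\in K,\qquad
\liminf_k\langle z_n^*,b_k^n\rangle\ge n-R.
\end{equation}

{\it Step 3: a normal vector with no multiplier.} Go through a list in which each $n$ occurs infinitely often. At each occurrence of $n$, select a later term of $(b_k^n)_k$ whose support lies beyond all supports selected so far. After passing to these subsequences, the supports of all the vectors $b_k^n$, $n,k\ge1$, are pairwise disjoint, and \eqref{b} still holds.

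Choose $z^*\in X^*$ with
$$
\langle z^*,e_i\rangle=
\begin{cases}
\min\{0,\langle z_n^*,e_i\rangle\}&\text{if $i$ lies in the support of some $b_k^n$},\\
0&\text{otherwise}.
\end{cases}
$$
These values lie in $[-1,0]$, so $z^*$ exists and belongs to $N$. For fixed $n$, we have $\max\{0,\langle z_n^*,e_i\rangle\}\to0$ as $i\to\infty$. Moreover, the coordinate sequences of the $b_k^n$ are bounded in $\ell_1$, and their supports move to infinity with $k$. Hence $\langle z^*-z_n^*,b_k^n\rangle\to0$ as $k\to\infty$.

By \eqref{fb}, $tz^*\in K$ for some $t>0$. Now \eqref{b} gives $t(n-R)\le1+Rt\|z^*\|$ for every $n$, which is impossible.
\end{pf}

Combining these propositions gives the main result of this section.

\begin{them}\label{frechet}
For a closed set $S\subset X$ and $\bar x\in\bd(S)$, consider the statements:
\begin{itemize}
\item[\rm(i)] $\hat N(S,\bar x)$ is generalized polyhedral.
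\item[\rm(ii)] For every function defining $S$ at $\bar x$, Fr\'echet BCQ at $\bar x$ implies Fr\'echet strong BCQ at $\bar x$.
\item[\rm(iii)] Statement {\rm(ii)} holds for Lipschitz functions.
\end{itemize}
In every Banach space, {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. The three statements are equivalent for all $S$ and $\bar x$ if and only if $X$ contains no isomorphic copy of $\ell_1$.
\end{them}

\begin{pf}
Proposition \ref{closed} and Lemma \ref{poly} give (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). If $X$ contains no copy of $\ell_1$, then (iii)$\Rightarrow$(i) by Proposition \ref{noell1}. Otherwise, Proposition \ref{ell1} provides a set satisfying (ii) but not (i).
\end{pf}

Finally, we show that for a fixed function the end-set condition can matter only on a thin set. A {\it Lipschitz surface of codimension three} is a set $\{w+f(w):w\in X_0\}$, where $X=X_0\oplus V$, the subspace $X_0$ is closed, $\dim V=3$ and $f:X_0\to V$ is Lipschitz. The covering argument below is of a standard type for singular points of convex functions (cf.\ \cite{Z}).

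\begin{them}\label{thin}
Let $X^*$ be separable, let $\phi$ be proper and lower semicontinuous, and let $S:=\{x:\phi(x)\le0\}$. Let $G$ be the set of points of $\bd(S)\cap\phi^{-1}(0)$ at which Fr\'echet BCQ holds and Fr\'echet strong BCQ fails. Then $G$ is covered by countably many Lipschitz surfaces of codimension three. In particular, $G$ is empty if $\dim X\le2$ and countable if $\dim X=3$. For every $n\ge3$, there is a convex Lipschitz function on $\mathbb R^n$ for which $G$ contains a subspace of dimension $n-3$.
\end{them}

\begin{pf}
Let $Q$ be a countable dense subset of $X^*$. For a linearly independent triple $g=(g_1,g_2,g_3)$ in $X^*$, put
$$
\kappa(g):=1+\inf\Big\{\sum_{j=1}^3\|v_j\|:v_j\in X,\ \langle g_i,v_j\rangle=\delta_{ij}\Big\}.
$$
By continuity of matrix inversion, $\kappa$ is locally bounded on the open set of such triples.

Let $x\in G$. By Theorem \ref{frechet}, $\hat N(S,x)$ is not generalized polyhedral. Closed convex cones of dimension at most two are finitely generated, so $\hat N(S,x)$ contains linearly independent $f_1,f_2,f_3$. Choose an independent triple $g\in Q^3$ with $\|g_i-f_i\|<1/(4\kappa(g))$ for each $i$. Then, for some integer $m\ge1$,
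\begin{equation}\label{cover}
\langle g_i,x'-x\rangle\le\frac{\|x'-x\|}{2\kappa(g)}\quad\text{for }i=1,2,3\text{ and all }x'\in S\text{ with }\|x'-x\|\le\frac1m.
\end{equation}
There are countably many pairs $(g,m)$, and $X$ is separable. Thus $G$ is a countable union of sets $G'$, each of which satisfies \eqref{cover} with one fixed pair $(g,m)$ and has diameter at most $1/m$.

For such a set, choose $v_j$ with $\langle g_i,v_j\rangle=\delta_{ij}$ and $\sum\|v_j\|\le\kappa(g)$. Let $P:=\sum_i\langle g_i,\cdot\rangle v_i$, a projection of rank three. For $x,x'\in G'$, applying \eqref{cover} at both points gives $\|P(x-x')\|\le\|x-x'\|/2$. Hence
$$
\|P(x-x')\|\le\|(I-P)(x-x')\|.
$$
So $G'$ is the graph of a Lipschitz map from a subset of $\ker P$ into $P(X)$. Extending its three coordinates to Lipschitz functions on $\ker P$ gives a surface containing $G'$.

For the last assertion, apply Theorem \ref{clarke} at the vertex of the nonpolyhedral cone $\{u\in\mathbb R^3:u_3\ge(u_1^2+u_2^2)^{1/2}\}$. We obtain a convex Lipschitz function $\phi_0$ satisfying BCQ but not strong BCQ at $0$. For $\phi(u,w):=\phi_0(u)$ on $\mathbb R^3\times\mathbb R^{n-3}$, the set $G$ contains $\{0\}\times\mathbb R^{n-3}$.
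\end{pf}

\section{Conclusion}

The end-set condition in the Clarke theorem of \cite{WY} is redundant for all functions defining a given set exactly when the Clarke normal cone is generalized polyhedral. The Fr\'echet version of this criterion characterizes the Banach spaces not containing $\ell_1$. Where the end-set condition is retained, BCQ can be relaxed to weak$^*$ density in the Clarke case, and no boundedness is needed in the Fr\'echet case. We have not found a geometric description of all sets satisfying Theorem \ref{frechet}(ii) in spaces that contain $\ell_1$.

\begin{thebibliography}{99}

\bibitem{BH} Banakh, T., Hetman, I.: A ``hidden'' characterization of polyhedral convex sets. Studia Math. 206, 63--74 (2011); arXiv:1106.2227

\bibitem{BBT} Bauschke, H.H., Borwein, J.M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. J. Convex Anal. 7, 395--412 (2000)

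\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{C} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{E} Ernst, E.: Continuity of convex functions at the boundary of their domains: an infinite dimensional Gale--Klee--Rockafellar theorem. Proc. Amer. Math. Soc. 145, 4473--4483 (2017)

\bibitem{GKR} Gale, D., Klee, V., Rockafellar, R.T.: Convex functions on convex polytopes. Proc. Amer. Math. Soc. 19, 867--873 (1968)

\bibitem{H} Hu, H.: Characterizations of the strong basic constraint qualifications. Math. Oper. Res. 30, 956--965 (2005)

\bibitem{HHW} Huang, L., He, Q., Wei, Z.: BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. arXiv:1502.06317 (2015)

\bibitem{LP} Lewis, A.S., Pang, J.-S.: Error bounds for convex inequality systems. In: Generalized Convexity, Generalized Monotonicity: Recent Results, pp. 75--110. Kluwer, Dordrecht (1998)

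\bibitem{LMY} Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. 171, 463--487 (2018); arXiv:1608.03360

\bibitem{Mc} McWilliams, R.D.: A note on weak sequential convergence. Pacific J. Math. 12, 333--335 (1962)

\bibitem{MRY} Meng, K.W., Roshchina, V., Yang, X.Q.: On local coincidence of a convex set and its tangent cone. J. Optim. Theory Appl. 164, 123--137 (2015)

\bibitem{M} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)

\bibitem{R} Rosenthal, H.P.: A characterization of Banach spaces containing $\ell^1$. Proc. Nat. Acad. Sci. U.S.A. 71, 2411--2413 (1974)

\bibitem{WY} Wei, Z., Yao, J.-C.: On constraint qualifications of a nonconvex inequality. arXiv:1703.03966 (2017)

\bibitem{Z} Zaj\'\i\v cek, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29, 340--348 (1979)

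\bibitem{ZN} Zheng, X.Y., Ng, K.F.: Metric regularity and constraint qualifications for convex inequalities on Banach spaces. SIAM J. Optim. 14, 757--772 (2004)

\end{thebibliography}

\end{document}
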